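# A Tight Characterization of the Sharp Decline in the Accuracy-Fairness Pareto Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang et al. (2023) separate an ideal setting, where the features determine the sensitive attribute, from a practical setting, where they are only proxies and accuracy may decline sharply as equalized odds is approached. We determine how large this decline can be at every level of proxy information, for binary labels and any number of groups. (1) If the groups are $\tau$ apart in total variation, a classifier whose worst-group error rates satisfy $a_0+a_1<\tau$ can be replaced by an exactly fair one with error rates at most $a_0/\tau$ and $a_1/\tau$. We find the optimal rates in closed form. Once $a_0+a_1\ge\tau$, removing an arbitrarily small violation can force the classifier to guess. (2) Given the posterior law of the attribute, we compute the worst-case height of the decline. For two groups and equally likely labels, it vanishes exactly when the posterior takes two values under each label. (3) We find the exact worst-case price of fairness that remains after balancing the data and aligning the groups' decision boundaries.

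## 1 Introduction

Many decision systems must treat groups equitably without being told who belongs to which group. Such a system can correct a disparity only through features that are correlated with membership. If it is already almost fair, one might hope that the remaining correction is cheap.

Tang, Cheng, Liu and Du (2023) study this issue through the accuracy-fairness Pareto frontier, which they call the *FairFrontier*. They argue that the frontier is mostly continuous when the features capture the attribute fully, and that accuracy can decline sharply when they capture it partially. Their analysis does not quantify "partially". Later work of Hou and Zhang (2024) also compares the two extremes: for equal opportunity, the slope of the frontier is bounded when the attribute is observed and can be arbitrarily large when it is not. This leaves the question: *given how much the features reveal about the sensitive attribute, how sharp can the decline be?*

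We answer it with guarantees and examples that match exactly. Our contributions are the following.

- **The Exact Price of Complete Fairness.** From the best-group and worst-group error rates of one classifier and the strength of the proxies, we derive the best error rates that can be guaranteed under exact equalized odds (Theorem 1). For two groups, a distribution on four points attains the bound.
- **The Exact Height of the Sharp Decline.** For every posterior law of the attribute with positive strength, we identify the error rates at which a sharp decline can start. Wherever one can start, it can go all the way down to guessing (Theorem 2).
- **The Limits of Eliminating the Trade-off.** The two-step remedy of Tang et al. tolerates a small residual disparity exactly when the Bayes error is less than half the proxy strength (Proposition 1).

## 2 Preliminary

**Notation.** The label is $Y\in\{0,1\}$, the sensitive attribute is $A\in\{1,\dots,k\}$ with $k\ge2$, and the features $X$ lie in an arbitrary measurable space. The cell probabilities $p_{gy}=\mathbb P(A=g,Y=y)$ are positive, and $\pi_y=\mathbb P(Y=y)$. The data are *balanced* if $k=2$ and every $p_{gy}=1/4$. Let $P_{gy}$ be the law of $X$ given $A=g,Y=y$, and $\bar P_y$ its law given $Y=y$. For a signed measure $\nu=\nu^+-\nu^-$, write $\nu f=\int f\,d\nu$, $|\nu|=\nu^++\nu^-$ and $\|\nu\|=|\nu|1$.

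**Fairness and Accuracy Metrics.** A classifier is a measurable function $h(x)\in[0,1]$, the probability of predicting 1. It does not see $A$. Put $\phi_0=h$ and $\phi_1=1-h$. Then $e_{gy}(h)=P_{gy}\phi_y$ is the false positive rate ($y=0$) or false negative rate ($y=1$) in group $g$. Define

$$F_U(h)=\frac12\sum_y\Big(\max_g e_{gy}(h)-\min_g e_{gy}(h)\Big),\qquad Acc(h)=1-\sum_{g,y}p_{gy}\,e_{gy}(h).$$

For $k=2$, $F_U$ is the unfairness used by Tang et al. A classifier is *fair* if $F_U=0$, and it then has a single pair of error rates $(e_0,e_1)$. A fair classifier is *uninformative* if $e_0+e_1=1$. Its prediction is then independent of $Y$, and its accuracy is at most $\max_y\pi_y$.

**FairFrontier.** The frontier is $\Phi(u)=\max\{Acc(h):F_U(h)\le u\}$. The following facts are standard (compare Menon and Williamson, 2018).

**Lemma 1.** *The set $\mathcal R\subset\mathbb R^{2k}$ of achievable error vectors is compact and convex, and $\Phi$ is nondecreasing, concave and continuous.*

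If the $P_{gy}$ are atomless, deterministic classifiers already achieve all of $\mathcal R$ (Dvoretzky, Wald and Wolfowitz, 1951). A literal jump therefore requires a restricted family of classifiers, such as the thresholds in the examples of Tang et al. We study the decline that no choice of classifier avoids.

**Definition 1 (Height of the Sharp Decline).** For a class $\mathcal D$ of distributions with common cell probabilities,

$$H(\mathcal D)=\lim_{u\downarrow0}\ \sup_{\mathcal D}\ \big(\Phi(u)-\Phi(0)\big).$$

By concavity, $H(\mathcal D)=0$ exactly when the frontiers of the class are equicontinuous.

**Definition 2 (Proxy Strength).** A *contrast* is a nonzero $v\in\mathbb R^k$ with $\sum_g v_g=0$. Let $D_y^v=\sum_g v_gP_{gy}$. The *proxy strength* for label $y$ is $\min_v\|D_y^v\|/\|v\|_1\in[0,1]$.

The strength is the least total variation distance between mixtures of two disjoint sets of groups. For $k=2$ it equals $d_{TV}(P_{1y},P_{2y})$. If some predictor $\hat A(X)$ errs with probability at most $\eta$ in every cell, both strengths are at least $1-2\eta$.

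## 3 The Sharp Decline in an Ideal Setting

If $X$ determines $A$, both strengths equal 1 and the answer is known. Suppose that the worst-group error rates of $h$ are $a_0$ and $a_1$, with $a_0+a_1\le1$. Randomizing separately in each group gives a fair classifier with error rates $(a_0,a_1)$ (Hardt et al., 2016; Woodworth et al., 2017). If instead $a_0+a_1>1$, a constant classifier has error at most $\pi_0a_0+\pi_1a_1$. Hence $\Phi(u)-\Phi(0)\le2u$ and $H=0$.

Without the attribute, separate randomization is unavailable. An adjustment that narrows the false positive gap can widen the false negative gap by almost the same amount. The two constraints can thus be nearly parallel even when each is easy to meet alone.

## 4 The Sharp Decline in a Practical Setting

We first assume only a lower bound on the proxy strength, and then prescribe the entire posterior law of the attribute. Complete proofs are in the Appendix.

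### 4.1 The Exact Price of Complete Fairness

Fix $0<\tau_y\le1$ and $0\le b_y\le a_y\le1$ for $y=0,1$. Call a distribution *admissible* if its strengths are at least $\tau_0,\tau_1$ and some classifier $h$ satisfies $b_y\le e_{gy}(h)\le a_y$ for all $g,y$. Set

$$\alpha=\frac{a_0}{\tau_0}+\frac{a_1}{\tau_1},\qquad \beta=\frac{b_0}{\tau_0}+\frac{b_1}{\tau_1}.$$

When $\alpha\le1$ and $\beta<1$, also set

$$\kappa=\frac{1-\alpha}{1-\beta},\qquad e_y^*=\frac{a_y-\kappa\,(1-\tau_y)\,b_y}{\tau_y}.\tag{1}$$

**Theorem 1.** *The following hold for every $k\ge2$ and all cell probabilities.*

*(i) If $\alpha\le1$ and $\beta<1$, every admissible distribution has a fair classifier with $e_0\le e_0^*$ and $e_1\le e_1^*$.*

*(ii) Under the same conditions, there is an admissible distribution on at most $2k$ feature values for which the error pair of every fair classifier lies in the convex hull of $(e_0^*,e_1^*)$, $(1-e_0^*,1-e_1^*)$, $(0,1)$ and $(1,0)$. Consequently*

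$$\min_{\text{admissible}}\Phi(0)=\max\{\pi_0,\ \pi_1,\ 1-\pi_0e_0^*-\pi_1e_1^*\}.$$

*(iii) If $\alpha\ge1$, $b_0+b_1<1$ and $(a_0,a_1)\ne(b_0,b_1)$, there is an admissible distribution for which every fair classifier is uninformative.*

*Proof Sketch*: A dual certificate that fairness is costly consists of two signed mixtures of the groups, one for each label, with a large overlap. Strong proxies force a mixture with large coefficients to have a large negative part, which reduces the overlap. Averaging three such bounds cancels the coefficients and leaves (1).

At $\tau_0=\tau_1=1$ we recover $e_y^*=a_y$. In general $e_y^*\le a_y/\tau_y$, with no dependence on the number or sizes of the groups. Part (iii) applies however close $b$ is to $a$.

Theorem 1 is also a post-processing guarantee. Let $\hat Y$ be the prediction of $h$, let $\hat A$ err with probability at most $\eta$ in every cell, and apply the theorem to the features $(\hat Y,\hat A)$. If $a_0+a_1<1-2\eta$, some randomized function of $(\hat Y,\hat A)$ is exactly fair for the true attribute and has error rates at most $a_y/(1-2\eta)$. The errors of $\hat Y$ and $\hat A$ may be arbitrarily dependent.

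For balanced data, the theorem determines the lowest possible frontier to the left of a given point.

**Corollary 1.** *Let $0<\tau\le1$ and $0<u\le\min\{2\varepsilon,1-2\varepsilon\}$, and put*

$$\bar\tau=\max\{\tau,\,2\varepsilon+u\},\qquad \Lambda=\frac12+\frac{1-\bar\tau}{\bar\tau-2\varepsilon+u}.$$

*Suppose that the data are balanced, both strengths are at least $\tau$, and $h$ has accuracy $1-\varepsilon$ and unfairness $u$. Then*

$$\Phi(u')\ge1-\varepsilon-\Lambda\,(u-u')\qquad\text{for all }u'\in[0,u].$$

*For each such $(\tau,\varepsilon,u)$, some four-point distribution gives equality for all $u'\in[0,u]$, with $h$ Bayes optimal in each group.*

### 4.2 The Exact Height of the Sharp Decline

Let $L=(dP_{gy}/d\bar P_y)_{g\le k}$. This bounded vector is the posterior of $A$ given $X$ and $Y=y$, divided by its prior. Its law $\rho_y$ under $\bar P_y$ is the *proxy profile* for label $y$. For two groups, specifying $\rho_y$ amounts to specifying the optimal ROC curve for predicting the group within that label.

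Fix cell probabilities and two profiles of positive strength. Let $\mathcal D(\rho_0,\rho_1)$ be the class of all distributions that have them.

**Definition 3 (Evidence Curve).** With expectations under $\rho_y$, define

$$\psi_y(e)=\max\left\{\frac{\mathbb E\big[\,|v\cdot L|\,\varphi(L)\big]}{\mathbb E\,|v\cdot L|}\ :\ v\text{ a contrast},\ 0\le\varphi\le1,\ \mathbb E[L_g\,\varphi(L)]=e\text{ for all }g\right\}.$$

We call the ratio the *share* of $\varphi$. Thus $\psi_y(e)$ is the largest share of the evidence about membership carried by a subpopulation that contains a fraction $e$ of every group. A constant $\varphi$ shows that $\psi_y(e)\ge e$. Let

$$\mathcal C=\{(e_0,e_1)\in[0,1]^2:\ \psi_0(e_0)+\psi_1(e_1)\ge1\}.$$

Say that $h$ is *$\delta$-close to $e$* if $|e_{gy}(h)-e_y|\le\delta$ for all $g,y$.

**Theorem 2.** *For every $k\ge2$ and all profiles of positive strength:*

*(i) If $e\notin\mathcal C$, there are $\delta,K>0$ such that, for every distribution in $\mathcal D(\rho_0,\rho_1)$ and every $h$ that is $\delta$-close to $e$, some fair $h'$ satisfies $\|h'-h\|_\infty\le K\,F_U(h)$.*

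*(ii) If $e\in\mathcal C$ and $e_0+e_1\le1$, then for every $\delta>0$ some distribution in $\mathcal D(\rho_0,\rho_1)$ has a classifier that is $\delta$-close to $e$, while all of its fair classifiers are uninformative.*

*(iii) The height of the sharp decline is*

$$H\big(\mathcal D(\rho_0,\rho_1)\big)=\min\{\pi_0,\pi_1\}-\min_{e\in\mathcal C}\,(\pi_0e_0+\pi_1e_1).$$

*Proof Sketch*: Outside $\mathcal C$, the misclassified individuals carry too little evidence for the two fairness constraints to be parallel. Inside $\mathcal C$, we couple the feature spaces of the two labels so that a signed mixture of the groups under $Y=0$ equals one under $Y=1$. The coupling preserves both profiles.

**Corollary 2.**

*(a) For the class of all distributions with given cell probabilities and strengths at least $\tau_0,\tau_1>0$,*

$$H=\min\{\pi_0,\pi_1\}-\min\{\pi_0\tau_0,\pi_1\tau_1\}.$$

*(b) For the class of balanced distributions in which $A$ can be predicted from $X$ with overall error at most $\eta$, we have $H=\min\{2\eta,1/2\}$.*

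*(c) Let $k=2$ and $\pi_0=\pi_1$. For profiles of positive strength, $H(\mathcal D(\rho_0,\rho_1))=0$ if and only if each profile is supported on two points.*

By (b), a proxy that is right 75% of the time still permits a fall from nearly perfect accuracy to one half. By (c), a fixed weak proxy need not produce any decline in the sense of Definition 1. The decline arises when the features identify some individuals more confidently than others who are assigned to the same group.

## 5 Beyond the Sharp Decline: Limits of Eliminating the Trade-off

Tang et al. define the *data unfairness* $F_{DU}$ as the unfairness incurred when each group uses its own Bayes classifier. They observe that the trade-off disappears if $F_{DU}=0$ and these classifiers coincide. They accordingly propose to balance the data and then align the decision boundaries. Suppose that both operations succeed, but a small data unfairness remains.

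**Proposition 1.** *Consider balanced distributions with strengths at least $\tau$ in which one classifier $h$ is Bayes optimal for both groups, with error $\varepsilon$ and $F_{DU}=F_U(h)=u$, where $0<u\le\min\{2\varepsilon,1-2\varepsilon\}$. The largest possible value of $Acc(h)-\Phi(0)$ is*

$$\begin{cases}u\left(\dfrac12+\dfrac{1-\tau}{\tau-2\varepsilon+u}\right),&2\varepsilon+u<\tau,\\[3mm] \dfrac12-\varepsilon,&2\varepsilon+u\ge\tau.\end{cases}$$

If $\varepsilon<\tau/2$, the price vanishes linearly with $u$. If $\varepsilon\ge\tau/2$, every positive residual can cost the classifier its whole advantage over guessing.

## 6 Numerical Examples

### 6.1 Example 1. A Complete Collapse on Four Points

**Setting:** The data are balanced, with the following conditional laws.

| | $x_0$ | $x_0'$ | $x_1'$ | $x_1$ |
|---|---|---|---|---|
| $A=1,\ Y=0$ | 0.80 | 0.10 | 0.10 | 0 |
| $A=1,\ Y=1$ | 0 | 0.10 | 0.10 | 0.80 |
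| $A=2,\ Y=0$ | 0.91 | 0 | 0 | 0.09 |
| $A=2,\ Y=1$ | 0.09 | 0 | 0 | 0.91 |

Both strengths are $0.2$. Predicting the subscript has accuracy $0.905$ and unfairness $0.01$. However, $41P_{1y}-40P_{2y}=(-3.6,\,4.1,\,4.1,\,-3.6)$ for both labels. Every fair classifier therefore has equal true and false positive rates, and accuracy $0.5$.

For the same group error rates of 9% and 10%, Theorem 1 gives these optimal guarantees.

| Proxy strength | 1 | 0.40 | 0.25 | 0.21 | 0.20 |
|---|---|---|---|---|---|
| Least possible $\Phi(0)$ | 0.900 | 0.873 | 0.793 | 0.637 | 0.500 |

### 6.2 Example 2. Equally Strong Proxies with Different Declines

**Setting:** The data are balanced, and both profiles are that of the pair $N(\mu,1)$, $N(-\mu,1)$, with $\mu>0$. Only the profiles are fixed, so the features need not be Gaussian. Let $G$ be the standard normal distribution function. The strength is $\tau=2G(\mu)-1$.

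Here $|L_1-L_2|=2\tanh(\mu|x|)$. By the Neyman–Pearson lemma and symmetry, the optimal $\varphi$ in Definition 3 is the indicator of a set $\{|x|>t\}$. For two groups $\psi_y$ is concave, so the minimum in Theorem 2(iii) occurs where both shares equal $1/2$. Hence

$$H=\tfrac12-G(\mu-t)-G(-\mu-t),\qquad\text{where }t>0\text{ solves } G(t+\mu)-G(t-\mu)=\tau/2.$$

As $\mu\to0$, we have $t\to\sqrt{2\ln2}$. The table compares $H$ for three profiles of equal strength.

| Profile | $\tau\approx0.68$ | $\tau\approx0.38$ | $\tau\to0$ |
|---|---|---|---|
| $A$ flipped with probability $(1-\tau)/2$ | 0 | 0 | 0 |
| Gaussian ($\mu=1$, $\mu=1/2$, $\mu\to0$) | 0.14 | 0.22 | 0.26 |
| $A$ revealed with probability $\tau$, otherwise blank | 0.16 | 0.31 | 0.50 |

## 7 Related Work

**Shape of the Frontier.** Menon and Williamson (2018) prove convexity of a fairness frontier. Liang et al. (2021) and Wilms and Heitz (2026) describe Pareto-optimal rules for a given distribution. Pinzón et al. (2021) give distributions on which equal opportunity forces trivial accuracy. Zhong and Tandon (2024) bound fair accuracy from above using distances between labels within a group, whereas our guarantees use distances between groups within a label. The closest result on steepness is that of Hou and Zhang (2024). They show that the attribute-blind Lagrange multiplier at tolerance $u$ is at most $1/u$, and that this order is attained. That bound does not depend on the quality of the proxies.

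**Repair with Imperfect Attributes.** The closest predecessors of Theorem 1 are the guarantees of Hardt et al. (2016) and Woodworth et al. (2017), which cover strength 1. Mozannar et al. (2020) post-process with a randomized-response copy of the attribute, whose noise is independent of the features. Awasthi et al. (2020) assume conditionally independent noise in training and the true attribute at prediction time. Bharti et al. (2023) control the worst-case violation when the attribute is never observed together with the label.

To our knowledge, no earlier work gives the optimal guarantee below strength 1, the threshold $\alpha=1$, or the characterization in Theorem 2. Our proofs use three standard tools: Lagrangian duality for fairness constraints (as in Agarwal et al., 2018), repair by mixing with an interior point (as in Robinson, 1975), and conditionally independent coupling.

## 8 Conclusions and Future Work

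We determined how far the good behavior of the ideal setting extends. A classifier with $a_0/\tau_0+a_1/\tau_1<1$ can be made exactly fair at the price (1), and neither the condition nor the price can be improved. When the full profiles are known, the evidence curves give the exact boundary of the sharp decline.

These are population results for binary labels. For prescribed profiles we found the limiting height of the decline, but not the best constant $K$ in Theorem 2(i). That constant, and the estimation of the evidence curves from data, remain open.

## A Appendix

We first derive a dual formula for the optimal fair classifier and two auxiliary lemmas. We then prove the results in the order stated.

### A.1 Optimal fair classifiers

#### A.1.1 Proof of Lemma 1 and the dual formula

*proof.* The classifiers form a convex, weakly compact subset of $L^2(\sum_{g,y}P_{gy})$, on which the error vector is affine and weakly continuous. So $\mathcal R$ is compact and convex. On $\mathcal R$, accuracy is affine and $F_U$ is convex and continuous. Hence $\Phi$ is nondecreasing and concave, and therefore continuous for $u>0$. Compactness gives continuity at 0. ∎

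Fix $c_0,c_1\ge0$. Let $w\in\mathbb R^{2k}$ range over the vectors with $\sum_gw_{gy}=c_y$, and put $\nu_y=\sum_gw_{gy}P_{gy}$. The supremum of $\langle w,e(h)\rangle$ over $w$ equals $c_0e_0+c_1e_1$ if $h$ is fair, and $+\infty$ otherwise.

For a bilinear function on a product of finite-dimensional convex sets, one of them compact, minimum and supremum may be exchanged (Sion, 1958). Thus

$$\min_{h\text{ fair}}(c_0e_0+c_1e_1)=\sup_w\min_h\big(\nu_0h+\nu_1(1-h)\big)=\sup_w\int\min(\nu_0,\nu_1).\tag{2}$$

The last minimum is taken between densities with respect to a common dominating measure.

#### A.1.2 Two auxiliary lemmas

**Lemma 2.** *Let $P_1,\dots,P_k$ have strength at least $\tau$. Let $\nu=\sum_gw_gP_g$, with $c=\sum_gw_g\ge0$ and $m=\sum_gw_g^+$. Then $\|\nu^-\|\ge m\tau-c$.*

*proof.* If $m=c$, the right side is at most 0. Otherwise $\nu=mP-(m-c)Q$, where $P$ and $Q$ are mixtures of disjoint sets of groups. Some set $B$ has $Q(B)-P(B)\ge\tau$. Then

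$$\|\nu^-\|\ge-\nu(B)=m\big(Q(B)-P(B)\big)-cQ(B)\ge m\tau-c.\qquad∎$$

**Lemma 3.** *Let the strengths be at least $\tau_0,\tau_1>0$. For a classifier $h$, put*

$$\sigma_y=\max_v\frac{|D_y^v|\,\phi_y}{\|D_y^v\|},\qquad \gamma=1-\sigma_0-\sigma_1,\qquad d=\sum_y\frac{\max_ge_{gy}(h)-\min_ge_{gy}(h)}{\tau_y}.$$

*If $\gamma>0$, some fair $h'$ satisfies $\|h'-h\|_\infty\le d/(\gamma+d)$.*

*proof.* We may assume $d>0$. Let $V\subset\mathbb R^{2k}$ be the space of pairs $v=(v_0,v_1)$ of zero-sum vectors, and let $\Pi$ be the orthogonal projection onto $V$. A classifier $f$ is fair exactly when $\Pi e(f)=0$.

For $v\in V$, write $D_y=D_y^{v_y}$, $r_y=\|D_y\|$ and $N=\|D_0-D_1\|$. Since $|\phi_1-\phi_0|\le1$ and $\phi_0+\phi_1=1$,

$$N\ge(|D_0|-|D_1|)(\phi_1-\phi_0)\ge r_0(1-2\sigma_0)+r_1(1-2\sigma_1).$$

If $r_0\ge r_1$, adding the inequality $N\ge r_0-r_1$ and halving gives $N\ge r_0-\sigma_0r_0-\sigma_1r_1\ge\gamma r_0$. The other case is symmetric, so $N\ge\gamma\max_yr_y$. Both $D_y$ have total mass zero, and therefore

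$$\max_f\,\langle v,e(f)\rangle=\max_f\,(D_0-D_1)f=\frac N2\ge\frac\gamma2\max_yr_y.$$

On the other hand, $\|v_y\|_1\le r_y/\tau_y$. Subtracting from the rates $e_{gy}(h)$ their midrange over $g$ shows that $|\langle v,e(h)\rangle|\le\frac d2\max_yr_y$.

So no $v\in V$ separates the point $-(\gamma/d)\,\Pi e(h)$ from the compact convex set $\Pi\mathcal R$. This point therefore equals $\Pi e(f)$ for some classifier $f$. The classifier $h'=(\gamma h+df)/(\gamma+d)$ is fair and satisfies the bound. ∎

### A.2 Proofs

#### A.2.1 Proof of Theorem 1

*proof.* For (i) and (ii), put $\theta_y=(a_y-\kappa b_y)/\tau_y$. Since $0\le\kappa\le1$, we have $\theta_y\ge0$. Also

$$\kappa+\theta_0+\theta_1=\kappa(1-\beta)+\alpha=1,\qquad e_y^*=\theta_y+\kappa b_y.$$

In particular,

$$e_0^*+e_1^*=1-\kappa(1-b_0-b_1)\le1.\tag{3}$$

**Step 1: The guarantee.** Fix $c_0,c_1\ge0$ and $w$ as in (2). Let $m_y=\sum_gw_{gy}^+$ and $I=\int\min(\nu_0,\nu_1)$. Let $\phi_0,\phi_1$ belong to the classifier $h$ that witnesses admissibility. Then

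$$I\le\sum_y\nu_y\phi_y\le\sum_ym_ya_y-\sum_y(m_y-c_y)b_y.\tag{4}$$

For real numbers $t_0,t_1$ and either $z\in\{0,1\}$, we have

$$\min(t_0,t_1)\le t_0^+\phi_0+t_1^+\phi_1-t_z^-.$$

Indeed, the right side is at least $t_z$ if $t_z<0$, and at least $t_0\phi_0+t_1\phi_1$ otherwise. Apply this to the densities of $\nu_0,\nu_1$ and integrate. Using $\nu_y^+\le\sum_gw_{gy}^+P_{gy}$ and Lemma 2, we get

$$I\le\sum_ym_ya_y-(m_z\tau_z-c_z),\qquad z=0,1.\tag{5}$$

Average (4) and the two inequalities (5) with weights $\kappa,\theta_0,\theta_1$:

$$I\le\sum_ym_y\,(a_y-\kappa b_y-\theta_y\tau_y)+\sum_yc_y\,(\kappa b_y+\theta_y)=c_0e_0^*+c_1e_1^*.$$

By (2), $\min_{\text{fair}}c\cdot e\le c\cdot e^*$ for every $c\ge0$. The fair error pairs form a compact convex set. If this set missed the quadrant $\{e\le e^*\}$, some $c\ge0$ would strictly separate the two, a contradiction. This proves (i).

**Step 2: The example.** On four points $x_0,x_1,x_0',x_1'$, define

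$$P_{1y}=(1-\tau_y)\,\delta_{x_y}+(\tau_y-a_y)\,\delta_{x_y'}+a_y\,\delta_{x_{1-y}'},\qquad P_{2y}=(1-b_y)\,\delta_{x_y}+b_y\,\delta_{x_{1-y}}.\tag{6}$$

These are probability measures, because $\alpha\le1$ implies $b_y\le a_y\le\tau_y$. The difference $P_{1y}-P_{2y}$ is nonpositive on the unprimed points. It is nonnegative on the primed points, where its mass is $\tau_y$. So $d_{TV}(P_{1y},P_{2y})=\tau_y$.

Give each group $g\ge3$ two new points $x_0^g,x_1^g$, and let $P_{gy}=(1-a_y)\delta_{x_y^g}+a_y\delta_{x_{1-y}^g}$. The classifier $h$ that predicts the subscript has error rates $b_y$ in group 2 and $a_y$ in every other group.

To check the strength, let $v$ be a contrast. Put $\nu=v_1P_{1y}+v_2P_{2y}$ and $r=\sum_{g\ge3}|v_g|$. After changing the sign of $v$ if necessary, $c=v_1+v_2\in[0,r]$. With $m=v_1^++v_2^+$, we have $2m-c=|v_1|+|v_2|$. Lemma 2 for the first two groups gives

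$$\|D_y^v\|=c+2\|\nu^-\|+r\ge\tau_y(2m-c)-(1-\tau_y)c+r\ge\tau_y\|v\|_1.$$

The distribution is therefore admissible.

**Step 3: Its fair classifiers.** Let $f$ be fair. Write $\xi_y=f(x_y)$, $\xi_y'=f(x_y')$, $\xi=\xi_1-\xi_0$ and $\xi'=\xi_1'-\xi_0'$. The equations $P_{1y}f=P_{2y}f$ read

$$\xi_0'+\frac{a_0}{\tau_0}\xi'=\xi_0+\frac{b_0}{\tau_0}\xi,\qquad \xi_1'-\frac{a_1}{\tau_1}\xi'=\xi_1-\frac{b_1}{\tau_1}\xi.$$

Subtracting gives $(1-\alpha)\xi'=(1-\beta)\xi$, so $\xi=\kappa\xi'$. Then $\xi_0=\xi_0'+\theta_0\xi'$ and $\xi_1=\xi_1'-\theta_1\xi'$. Computing the error rates in group 2 gives

$$e_0=\xi_0+b_0\xi=\xi_0'+e_0^*\xi',\qquad e_1=1-\xi_1+b_1\xi=1-\xi_1'+e_1^*\xi'.$$

This is an affine function of $(\xi_0',\xi_1')\in[0,1]^2$. It sends the four corners to the four points listed in (ii).

The accuracies at those points are $1-\pi\cdot e^*$, $\pi\cdot e^*$, $\pi_0$ and $\pi_1$. By (3), $\pi\cdot e^*\le\max_y\pi_y$. Together with (i) and the fairness of constant classifiers, this proves (ii).

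**Step 4: Beyond the threshold.** Assume the hypotheses of (iii). Lowering $a$ or raising $\tau$ only shrinks the admissible class. If $a_0+a_1>1$, move $a$ toward $b$ until $a_0+a_1=1$. We still have $a\ne b$, and now in every case $a_0+a_1\le1\le\alpha$.

Move $(\tau_0,\tau_1)$ toward $(1,1)$ until $\alpha=1$. Then $\beta<1$, $\kappa=0$ and $e_0^*+e_1^*=1$. All four points in (ii) lie on the line $e_0+e_1=1$, which proves (iii). ∎

#### A.2.2 Proof of Corollary 1

*proof.* Let $a_y,b_y$ be the larger and smaller error rates of $h$ for label $y$. Balance gives $\bar a:=a_0+a_1=2\varepsilon+u$ and $\bar b:=b_0+b_1=2\varepsilon-u$. We claim that

$$\Phi(0)\ge\frac12+\frac{(1-\bar b)(\bar\tau-\bar a)}{2(\bar\tau-\bar b)}=1-\varepsilon-\Lambda u.$$

If $\bar a\le\tau$, this is Theorem 1(i) combined with (3). Otherwise $\bar\tau=\bar a$ and the bound is $1/2$. Concavity and $\Phi(u)\ge1-\varepsilon$ give the bound at every $u'\in[0,u]$.

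For equality, use (6) with $\tau_y=\bar\tau$, $a_y=\bar a/2$ and $b_y=\bar b/2$. Since $\bar b<\bar a\le\bar\tau\le1$, predicting the subscript is Bayes optimal in each group.

For any classifier $f$, let $J_g=P_{g1}f-P_{g0}f$. In the notation of Step 3 above,

$$J_1=(1-\bar\tau)\xi+(\bar\tau-\bar a)\xi',\qquad J_2=(1-\bar b)\xi,\qquad Acc(f)=\tfrac12+\tfrac14(J_1+J_2).$$

If $F_U(f)\le u'$, then $J_2-J_1\le2u'$. Since $\xi'\le1$, this gives $\xi\le(2u'+\bar\tau-\bar a)/(\bar\tau-\bar b)$. Hence

$$Acc(f)\le\frac12+\frac14\left[(2-\bar\tau-\bar b)\,\frac{2u'+\bar\tau-\bar a}{\bar\tau-\bar b}+\bar\tau-\bar a\right].$$

The right side is affine in $u'$ with slope $\Lambda$, and it equals $1-\varepsilon$ at $u'=u$. ∎

#### A.2.3 Proof of Theorem 2

*proof.* **Step 1: Compactness.** Let $v_n$ be contrasts, and let $0\le\varphi_n\le1$ satisfy $\mathbb E[L_g\varphi_n]\to e$ for all $g$. Then the limit superior of the shares is at most $\psi_y(e)$.

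To see this, normalize $\|v_n\|_1=1$. Any subsequence has a further subsequence along which $v_n\to v$ and $\varphi_n\to\varphi$ weakly in $L^2(\rho_y)$. The limit is feasible for $\psi_y(e)$. The shares converge to its share, because $L$ is bounded and the denominators are at least the strength.

It follows that the maximum in Definition 3 is attained, that $\psi_y$ is upper semicontinuous, and that $\mathcal C$ is compact.

**Step 2: Proof of (i).** For any distribution in the class, replacing $\phi_y$ by its conditional expectation given $L$ under $\bar P_y$ changes neither $e_{gy}(h)$ nor $|D_y^v|\phi_y$.

Let $\gamma_0=1-\psi_0(e_0)-\psi_1(e_1)>0$. By Step 1, there is a $\delta>0$, depending only on $e$ and the profiles, such that every $h$ that is $\delta$-close to $e$ has $\sigma_y\le\psi_y(e_y)+\gamma_0/4$ for both $y$. Lemma 3 then applies with $\gamma\ge\gamma_0/2$ and $d\le2F_U(h)/\min_y\tau_y$, where $\tau_y$ are the strengths. This proves (i) with $K=4/(\gamma_0\min_y\tau_y)$.

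**Step 3: Choosing the errors for (ii).** Assume $\delta<1$. Start from any member of the class, with laws $P_{gy}^\circ$ and $\bar P_y^\circ$. Let $(v_y,\varphi_y)$ attain $\psi_y(e_y)$, regard $\varphi_y$ as a function on the feature space, and put $D_y=\sum_gv_{gy}P_{gy}^\circ$.

Replacing each $\varphi_y$ by $(1-\lambda)\varphi_y+\lambda e_y$ keeps $P_{gy}^\circ\varphi_y=e_y$. The sum of the two shares is at least 1 at $\lambda=0$, and it is $e_0+e_1\le1$ at $\lambda=1$. Choose $\lambda$ so that the sum is 1.

Next replace $\varphi_y$ by $(1-\delta)\varphi_y+\delta/2$. The shares still sum to 1, and the values now lie in $[\delta/2,1-\delta/2]$. The numbers $P_{gy}^\circ\varphi_y$ remain independent of $g$ and lie within $\delta/2$ of $e_y$.

Put $f_0=\varphi_0$ and $f_1=1-\varphi_1$, and let $s\in(0,1)$ be the share of $\varphi_0$. For both labels, $D_yf_y=0$ and $|D_y|f_y=s\|D_y\|$. Hence

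$$D_y^\pm f_y=s\,\|D_y^\pm\|.$$

**Step 4: Two signed mixtures with matching masses.** For $n>0$, choose $R_y>0$ such that $\nu_y=\bar P_y^\circ+R_yD_y$ has $\|\nu_y^-\|=n$. This is possible because the negative mass is continuous in $R_y$, is zero at 0, and tends to infinity. Since $\nu_y$ has total mass 1, we also have $\|\nu_y^+\|=n+1$.

As $n\to\infty$, $R_y\to\infty$, so $\nu_y^\pm/R_y\to D_y^\pm$ in norm. The four numbers

$$\zeta_y^\pm=s-\frac{\nu_y^\pm f_y}{\|\nu_y^\pm\|}$$

therefore tend to 0. Define $\tilde f_y=f_y+\zeta_y^+$ where the density of $\nu_y$ is nonnegative, and $\tilde f_y=f_y+\zeta_y^-$ elsewhere. Fix $n$ so large that every $|\zeta_y^\pm|\le\delta/2$. Then $0\le\tilde f_y\le1$ and

$$\nu_y^+\tilde f_y=s(n+1),\qquad \nu_y^-\tilde f_y=sn\qquad(y=0,1).\tag{7}$$

**Step 5: The coupling.** Let $Q_y^{\pm,1}$ and $Q_y^{\pm,0}$ be the probability measures proportional to $\tilde f_y\,d\nu_y^\pm$ and $(1-\tilde f_y)\,d\nu_y^\pm$. They exist by (7). Keep the cell probabilities, and generate new features $X=(W_0,W_1,S,Z)$ given $A=g$, $Y=y$ as follows.

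1. Draw $W_y\sim P_{gy}^\circ$.
2. Let $S=+$ if the density of $\nu_y$ at $W_y$ is nonnegative, and $S=-$ otherwise.
3. Draw $Z\sim\mathrm{Bernoulli}(\tilde f_y(W_y))$.
4. Draw $W_{1-y}\sim Q_{1-y}^{S,Z}$.

Call the resulting laws $P_{gy}$. Given $Y=y$, the vector $X$ contains $W_y$ and is generated from it by a kernel that does not depend on $g$. The likelihood ratios of $X$ are thus those of $W_y$, and the new distribution belongs to $\mathcal D(\rho_0,\rho_1)$. By Steps 3 and 4, the classifier $h(X)=Z$ is $\delta$-close to $e$.

Let $w_{gy}=\mathbb P(A=g\mid Y=y)+R_yv_{gy}$, so that $\sum_gw_{gy}=1$. The measure $\sum_gw_{gy}P_{gy}$ is the image of $\nu_y$ under the kernel. By (7), its restriction to $\{S=+,Z=z\}$ and its restriction to $\{S=-,Z=z\}$ are, respectively,

$$(n+1)\,s^z(1-s)^{1-z}\,Q_0^{+,z}\otimes Q_1^{+,z}\qquad\text{and}\qquad -n\,s^z(1-s)^{1-z}\,Q_0^{-,z}\otimes Q_1^{-,z}.$$

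Neither depends on $y$. Therefore

$$\sum_gw_{g0}P_{g0}=\sum_gw_{g1}P_{g1}.$$

Integrating a fair classifier against this identity shows that its false positive rate equals its true positive rate. This proves (ii).

**Step 6: Proof of (iii).** Let $H^*$ be the claimed value. Since $(0,1)$ and $(1,0)$ lie in $\mathcal C$, we have $H^*\ge0$.

For the lower bound, assume $H^*>0$ and let $e\in\mathcal C$ minimize $\pi\cdot e$. Then $\pi\cdot e<\min_y\pi_y$, so $e_0+e_1<1$. The distribution from (ii) has $\Phi(0)=\max_y\pi_y$ and $\Phi(2\delta)\ge1-\pi\cdot e-\delta$. Letting $\delta\to0$ gives $H\ge H^*$.

For the upper bound, choose distributions with frontiers $\Phi_n$ and classifiers $h_n$ such that $F_U(h_n)\to0$ and $Acc(h_n)-\Phi_n(0)\to H$. Along a subsequence, $e_{gy}(h_n)\to e_y$ for some pair $e$. If $e\notin\mathcal C$, part (i) gives $H\le0$. If $e\in\mathcal C$, then $H\le1-\pi\cdot e-\max_y\pi_y\le H^*$. ∎

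#### A.2.4 Proof of Corollary 2

*proof.* **(a)** In Lemma 3, $|D_y^v|\phi_y\le\|v\|_1\max_ge_{gy}(h)$, so $\sigma_y\le\max_ge_{gy}(h)/\tau_y$. Take $h_n$ and $e$ as in Step 6 above. If $e_0/\tau_0+e_1/\tau_1<1$, Lemma 3 gives $H\le0$. Otherwise $\pi\cdot e\ge\min_y\pi_y\tau_y$, and so $H\le\min_y\pi_y-\min_y\pi_y\tau_y$.

For the reverse inequality, take the profiles of a feature that reveals $A$ with probability $\tau_y$ and is otherwise blank. Their strengths are $\tau_y$. The indicator of a non-blank value shows that $\psi_y(\tau_y)=1$. Thus $(\tau_0,0)$ and $(0,\tau_1)$ lie in $\mathcal C$, and Theorem 2(iii) applies.

**(b)** Let $\tau_0,\tau_1$ be the strengths. Every predictor of $A$ has error at least $\frac14\sum_y(1-\tau_y)$, so each $\tau_y\ge1-4\eta$. For $\eta<1/4$, part (a) gives $H\le2\eta$.

Conversely, use (6) with $\tau_0=a_0=1-4\eta$, $b_0=a_0-2u$, $\tau_1=1$ and $a_1=b_1=0$, for small $u>0$. Predicting group 1 exactly on the primed points has error $\eta$. Since $\alpha=1>\beta$, we have $\Phi(0)=1/2$. The classifier $h$ has unfairness $u$ and accuracy at least $1/2+2\eta$. So $H=2\eta$.

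For $\eta\ge1/4$, monotonicity in $\eta$ and the trivial bound $H\le1/2$ give $H=1/2$.

**(c)** Fix a label, and let $T=L_1-L_2$ and $q_g=\mathbb P(A=g\mid Y=y)$. Then $L=(1+q_2T,\,1-q_1T)$. The variable $T$ has mean zero and takes both signs. The constraints in Definition 3 become $\mathbb E\varphi=e$ and $\mathbb E[T\varphi]=0$, and the share is $\mathbb E[|T|\varphi]/\mathbb E|T|$.

If $T$ takes two values, the constraints force $\varphi=e$, so $\psi_y(e)=e$. If this holds for both labels, then $\mathcal C=\{e_0+e_1\ge1\}$ and $H=0$.

Suppose instead that for some label $y$ the law of $T$ is not supported on two points. An affine function that agrees with $|t|$ at one negative and one positive point agrees with it nowhere else. So the residual $\omega$ of $|T|$ after orthogonal projection onto $\mathrm{span}\{1,T\}$ is nonzero. It is also bounded.

For small $c>0$, the function $\varphi=\frac12+c\,\omega$ is feasible at $e=\frac12$. Its share is $\frac12+c\,\mathbb E[\omega^2]/\mathbb E|T|>\frac12$. Since $\psi_{1-y}(e)\ge e$, the pair with $e_y=\frac12$ and $e_{1-y}=1-\psi_y(\frac12)<\frac12$ lies in $\mathcal C$. Theorem 2(iii) now gives $H>0$. ∎

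#### A.2.5 Proof of Proposition 1

*proof.* Corollary 1 at $u'=0$ bounds the price by $\Lambda u$. Its example attains this bound with $h$ Bayes optimal in both groups. Substituting $\bar\tau=\tau$ and $\bar\tau=2\varepsilon+u$ into $\Lambda u$ gives the two cases. ∎
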